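# The Limits of Closed Forms for Θ-Norms and Their Proximity Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-support and cluster norms are obtained by minimizing a quadratic over a parameter set $\Theta$. Both norms, and the proximity operators of their squares, have explicit formulas. We determine all polytopes $\Theta$ for which such formulas exist. The answer depends on a matroid attached to each face. Square roots suffice if the 3-connected minors of these matroids have at most three elements, cube roots are also needed if the largest has four, and no formula in radicals exists otherwise. We also characterize the polytopes whose proximity operator is piecewise linear. As consequences, the Group Lasso with Overlap has no closed form for a chain of three groups, and the proximity operator has none for the infimal convolution of two $k$-support norms. Adding one linear constraint to the box norm can force exact computation to solve a polynomial equation of degree $(d-1)2^{d-2}$.

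## 1 Introduction

We ask which of the norms

$$\|w\|_\Theta=\sqrt{\inf_{\theta\in\Theta}\sum_{i=1}^d\frac{w_i^2}{\theta_i}},\qquad w\in\mathbb R^d, \tag{1}$$

can be computed by a formula. Here $\Theta$ is a bounded convex set of positive vectors.

McDonald, Pontil and Stamos (2014) take $\Theta$ to be a box cut by a bound on $\sum_i\theta_i$. This covers the $k$-support norm (Argyriou et al., 2012) and, when applied to singular values, the cluster norm (Jacob, Bach and Vert, 2009). They solve (1) explicitly and give a piecewise linear formula for the proximity operator of the squared norm. They also propose studying the wider family.

Exact solutions are known for several other sets. These include wedges (Micchelli et al., 2013), polymatroids (Obozinski and Bach, 2012), a few small systems of overlapping groups (Obozinski et al., 2011), path hierarchies (Yan and Bien, 2017) and weighted disjoint groups (López-Rivera, 2026). General overlapping groups are treated by iterative methods (Villa et al., 2014). All of these results are sufficient conditions. We know of no earlier proof that a formula fails to exist for a norm of this family.

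Our contributions are as follows.

- We give necessary and sufficient conditions for a polyhedral $\Theta$-norm, or the proximity operator of its square, to be expressible by square roots or by radicals (Theorem 3.1).
- We characterize the polytopes whose proximity operator is piecewise linear (Theorem 4.1).
- We prove an exponential lower bound on the degree of the equations that an exact algorithm must solve, for a permutation invariant set one constraint away from the box (Theorem 4.2).
- We classify the Group Lasso with Overlap whenever every group has a variable of its own (Corollary 5.1).

Galois theory was used to exclude exact optimization algorithms by Bajaj (1988). Esterov (2019) classified the generic sparse polynomial systems that are solvable by radicals, but our systems have special coefficients. Our method for proving double transitivity is that of Harris (1979). The count of critical points in Lemma 3.1 follows quickly from known theorems, and we claim no novelty for it.

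Section 2 attaches a matroid and a Galois group to each face of $\Theta$. Section 3 proves the classification, and Section 4 gives the further results on the proximity operator. Section 5 treats overlapping groups and spectral norms, and Section 6 concludes. Three lemmas are proved in the appendix.

## 2 Properties of the Norm

Let $P\subset\mathbb R^d_+$ be a polytope containing a positive vector, and let $\Theta$ be the set of its positive vectors. Products, quotients and powers of vectors are taken coordinatewise. For $\lambda\ge0$ define

$$\varphi_\lambda(w)=\inf_{\theta\in\Theta}\sum_{i=1}^d\frac{w_i^2}{\theta_i+\lambda}.$$

Thus $\varphi_0=\|\cdot\|_\Theta^2$. If $w$ has no zero coordinate, there is a unique minimizer $\theta\in P$, and $t=\theta+\lambda\mathbf 1$ is positive. The arguments of McDonald et al. (2014) give, for $\lambda>0$,

$$\operatorname{prox}_{\frac\lambda2\|\cdot\|_\Theta^2}(w)=w-\lambda\frac wt,\qquad \|u\|_{*,\Theta}^2=\max_{\theta\in P}\sum_i\theta_iu_i^2. \tag{2}$$

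"The proximity operator" always means the map in (2).

**Definition 2.1.** A function on $\mathbb R^d$ is *solvable by radicals* if almost every point has a neighbourhood on which the function is analytic and belongs to a field obtained from $\mathbb C(w_1,\dots,w_d)$ by successively adjoining finitely many $n$-th roots. It is *solvable by square roots* if only $n=2$ is needed.

The definition allows arbitrary constants, complex intermediate values and case distinctions. Every terminating algorithm built from arithmetic, comparisons and radicals computes a function of this kind.

### 2.1 The Matroid of a Face

Let $A\subset\mathbb R^d$ be an affine subspace. Its matroid $M(A)$ has elements $0,1,\dots,d$ and records the linear dependencies among the functions $1,t_1,\dots,t_d$ on $A$. Its rank is $\dim A+1$. Deleting an element $i\neq0$ forgets the coordinate $t_i$, and contracting it restricts to $t_i=0$.

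We follow Oxley (2011) for terminology. A matroid of rank $r$ is *3-connected* if, for $j=1,2$, it has no partition into two sets of size at least $j$ whose ranks sum to less than $r+j$. We write

$$\tau(M)=\text{the largest number of elements in a 3-connected minor of }M.$$

The only 3-connected matroid on four elements is the uniform matroid $U_{2,4}$. On five elements there are $U_{2,5}$ and $U_{3,5}$. We also need two matroids of rank three, each consisting of the vertices of a triangle and one more point on each side. In $M(K_4)$ the three extra points are collinear, and in the whirl $\mathcal W^3$ they are not.

Call a face $F$ of $P$ *active* if it is exposed by a positive vector and $\theta+\lambda\mathbf 1>0$ on its relative interior. Put

$$A_F=\operatorname{aff}(F)+\lambda\mathbf 1,\qquad M_F=M(A_F).$$

### 2.2 The Galois Group of a Face

Suppose that $M(A)$ is connected, and let $L$ be the direction space of $A$. For $c\in\mathbb C^d$ consider

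$$f_c(t)=\sum_i \frac{c_i}{t_i}$$

on the complexification of $A$. A point $t$ with nonzero coordinates is critical exactly when $z=c/t^2$ lies in $L^\perp$.

The pairs $(t,z)$ form an irreducible variety $I(A)$ of dimension $d$, which maps to $\mathbb C^d$ by $c=t^2z$. Lemma 3.1 shows that this map is generically finite. Its function field $K(A)$ is therefore a finite extension of $\mathbb C(c)$. We denote its degree by $D(A)$ and the Galois group of its normal closure by $G(A)$.

The group $G(A)$ is the monodromy group of the $D(A)$ critical points (Harris, 1979). For generic $c$ these points are nondegenerate, and a given nonzero function on $I(A)$ vanishes at none of them.

**Proposition 2.1.** *Let $F$ be active. Then $M_F$ is connected, and there is a nonempty open set $U_F$ on which $t$ is analytic in $w$ and, with $c=w^2$,*

$$\mathbb C(c,\varphi_\lambda)=\mathbb C(c,t)\cong K(A_F).$$

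*The sets $U_F$ cover $\mathbb R^d$ up to a null set.*

**Proof.** Let $z>0$ expose $F$. Then $\sum_iz_it_i$ is constant on $A_F$. If $M_F$ had a component $E'$ not containing $0$, this relation would give $\sum_{i\in E'}z_it_i=0$ on $A_F$. That is impossible at a positive point.

A point $\theta$ is optimal exactly when $c/t^2$ belongs to the normal cone of $P$ at $\theta$. Let $U_F$ consist of the $w$ with $w^2=t^2z$, where $\theta$ is in the relative interior of $F$ and $z>0$ is in the relative interior of its normal cone. There $t$ is a critical point of $f_c$ on $A_F$ with positive definite Hessian. By the implicit function theorem, $U_F$ is open and $c\mapsto(t,z)$ is a local analytic inverse of $I(A_F)\to\mathbb C^d$. Hence $\mathbb C(c,t)\cong K(A_F)$.

We have $\partial\varphi_\lambda/\partial c_i=1/t_i$, and finite extensions of $\mathbb C(c)$ are closed under differentiation. So $\varphi_\lambda$ generates the same field. Every remaining $w$ has a zero coordinate or arises from the relative boundary of a normal cone, and such $w$ form a null set. ∎

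The field $\mathbb C(w)$ is obtained from $\mathbb C(c)$ by square roots. By (2), $t$ and the proximity operator generate the same field over $\mathbb C(w)$. Thus solvability by radicals means that every $G(A_F)$ is solvable, and solvability by square roots means that every $G(A_F)$ is a 2-group.

## 3 Computation of the Norm

In this section we decide solvability for every polytope, treating the norm and the proximity operator together.

**Theorem 3.1.** *Fix $\lambda\ge0$, and let $\tau$ be the maximum of $\tau(M_F)$ over the active faces. The following hold for the norm if $\lambda=0$, and for the proximity operator if $\lambda>0$.*

1. *If $\tau\le3$, it is solvable by square roots.*
2. *If $\tau=4$, it is solvable by square and cube roots, but not by square roots alone.*
3. *If $\tau\ge5$, it is not solvable by radicals.*

*Equivalently, a formula in radicals exists if and only if no $M_F$ has a minor in*

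$$\mathcal N=\{U_{2,5},\ U_{3,5},\ M(K_4),\ \mathcal W^3\}.$$

For the box norm, each $M_F$ is a single circuit up to parallel elements, which is the simplest instance of the first case.

We begin by counting critical points. Let $\beta(M)$ be Crapo's invariant. It is positive for connected matroids with at least two elements (Crapo, 1967). For $M=M(A)$, it equals the number of bounded regions cut out on $A$ by the hyperplanes $t_i=0$ (Zaslavsky, 1975).

**Lemma 3.1.** *If $M(A)$ is connected and $n=\dim A$, then $D(A)=2^n\beta(M(A))$.*

**Proof.** Let $X$ and $X'$ be the intersections of the complexifications of $A$ and $L^\perp$ with $(\mathbb C^*)^d$. They are nonempty because the matroid has no loop or coloop. For $j=1,2$ consider the map $(t,z)\mapsto t^jz$ on $X\times X'$.

For $j=1$, the fibre over $c$ consists of the critical points of $\sum_ic_i\log t_i$. When $c>0$, these are nondegenerate, and there is exactly one in each bounded region and no other (Varchenko, 1995). The first map therefore has degree $\beta$. At such a point $z/t>0$, so $f_{t^2z}$ has positive definite Hessian. The second map is therefore dominant too.

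Now use the degree formula of Sturmfels and Tevelev (2008, Theorem 1.1). For a dominant, generically finite monomial map on a subvariety of a torus, the degree is a sum over the points of the tropical variety lying above a generic vector. Each point contributes its multiplicity times the index in $\mathbb Z^d$ of the image of the lattice of its cone.

Here the tropical variety is the fan $\operatorname{trop}X\times\operatorname{trop}X'$, and the maps become $(u,u')\mapsto ju+u'$. The substitution $(u,u')\mapsto(u/2,u')$ matches the two fibres and preserves cones. Each index is a determinant in which $n$ columns are doubled, so it is multiplied by $2^n$. ∎

The next lemma supplies the formulas. We use the standard facts about 2-sums (Oxley, 2011, §§7.1 and 8.3). A connected matroid that is not 3-connected is the 2-sum of two smaller connected matroids, each isomorphic to a minor of it. Every 3-connected minor of the sum is isomorphic to a minor of one of the two parts.

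**Lemma 3.2.** *If $M(A)$ is connected and $\tau(M(A))\le4$, then $K(A)$ lies in a tower of extensions of $\mathbb C(c)$ of degree at most four. If $\tau(M(A))\le3$, degree at most two suffices.*

**Proof.** We use induction on the number of elements. The 3-connected cases are $U_{1,2}$, $U_{1,3}$, $U_{2,3}$ and $U_{2,4}$. By Lemma 3.1 their degrees are $1,1,2,4$.

Otherwise take a 2-separation $(E_1,E_2)$ with $0\in E_1$. The spans of the functions in $E_1$ and in $E_2$ meet in a line, spanned by a real affine function $p$. The two parts $M_1,M_2$ of the 2-sum are represented by $E_1\cup\{p\}$ and $E_2\cup\{p\}$. Put

$$x=(t_{E_1\setminus\{0\}},\,p),\qquad y=t_{E_2}/p.$$

These range over affine spaces $A_1,A_2$ with matroids $M_1,M_2$, where $p$ plays the role of $0$ in $M_2$. They are independent coordinates on the open set $p\neq0$ of $A$. Writing $c=(c',c'')$ accordingly,

$$f_c(t)=\sum_{i\in E_1\setminus\{0\}}\frac{c_i}{t_i}+\frac{f_{c''}(y)}{p}.$$

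At a generic critical point, $y$ is therefore critical on $A_2$ for the weights $c''$. Likewise $x$ is critical on $A_1$ for the weights $(c',\gamma)$, where $\gamma=f_{c''}(y)$.

On $I(A_2)$ we have $\gamma=z\cdot y$. This is not identically zero, because $p$ is not a coloop and so $A_2$ does not contain the origin. Being linear in $z$, it is nonconstant. Hence the entries of $(c',\gamma)$ are algebraically independent. Apply the induction hypothesis first to $y$ and then to $x$. ∎

For the converse we reduce to a few minors. The next three lemmas are proved in the appendix.

**Lemma 3.3.** *Let $A'$ be obtained from $A$ by deleting or contracting an element $i\ne0$, and suppose that both matroids are connected and have at least two elements. Then $G(A')$ is a quotient of a subgroup of $G(A)$. If both the deletion and the contraction of $i$ have this property, then some element of $G(A)$ fixes one critical point and exchanges two others.*

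**Lemma 3.4.** *Let $d\ge3$.*

1. *If $M(A)=U_{2,d+1}$, then $G(A)=S_{2(d-1)}$.*
2. *If $M(A)=U_{d-1,d+1}$, then $G(A)=S_D$ with $D=(d-1)2^{d-2}$. The group is the same over $\mathbb C(w)$.*
3. *If $M(A)$ is $M(K_4)$ or $\mathcal W^3$, then $G(A)$ is not solvable.*

**Lemma 3.5.** *Let $M$ be connected, with a distinguished element $0$. If $\tau(M)\ge5$, then $M$ has a minor in $\mathcal N$ containing $0$. If $\tau(M)=4$, it has a $U_{2,4}$ minor containing $0$.*

**Proof of Theorem 3.1.** The positive statements follow from Lemma 3.2, since equations of degree at most four are solved by square and cube roots.

For the negative statements, choose $F$ with $\tau(M_F)=\tau$, and take the minor $N$ given by Lemma 3.5. A connected minor of a connected matroid can be reached by single deletions and contractions that preserve connectivity (Oxley, 2011, §4.3). By Lemma 3.3, $G(A_F)$ has as a subquotient the group of a real realization of $N$.

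By Lemma 3.4, that group is $S_4$ when $\tau=4$, so $G(A_F)$ is not a 2-group. When $\tau\ge5$, it is $S_6$, $S_{12}$ or another nonsolvable group. Proposition 2.1 then excludes the formula on every open subset of $U_F$. The formulation by excluded minors follows from Lemma 3.5. ∎

**Remark 3.1.** For connected matroids with at least two elements, $\tau(M)\le3$ characterizes the series-parallel matroids, which are those with $\beta(M)=1$ (Brylawski, 1971). Thus square roots suffice exactly when, on every $A_F$, the positive region is the only bounded one.

## 4 Proximity Operator

The formula of McDonald et al. (2014) is piecewise linear. We first determine how far this stronger property extends.

**Theorem 4.1.** *Let $\lambda>0$. The proximity operator is piecewise linear if and only if every edge of $P$ exposed by a positive vector is parallel to a vector with at most two nonzero coordinates.*

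**Proof.** The proximity operator of a closed proper convex function is piecewise linear exactly when the function is piecewise linear-quadratic. The latter property is preserved by conjugation (Rockafellar and Wets, 1998, Proposition 12.30 and Theorem 11.14). By (2), we must decide when

$$q(u)=\max_{\theta\in P}\theta\cdot u^2$$

is quadratic on each of finitely many polyhedra covering $\mathbb R^d$. By sign invariance and continuity, it is enough to consider $u>0$.

There the maximizing vertex changes only on the quadrics $\sum_ie_iu_i^2=0$, where $e$ is the direction of an edge exposed by a positive vector. If $e$ has two nonzero coordinates, the quadric meets the orthant in a hyperplane $u_i=\kappa u_j$. This proves sufficiency.

If $e$ has at least three nonzero coordinates, the quadric is irreducible, and $q$ is nondifferentiable on an open piece of it. Such a piece is not contained in finitely many hyperplanes. So $q$ is not piecewise linear-quadratic. ∎

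Polytopes whose edges all have this form are the polybasic polyhedra of Fujishige et al. (2004). They include polymatroids, whose edges are parallel to $e_i$ or $e_i-e_j$, but the class is larger. For example, the zonotope $\sum_{i\ne j}[2e_i,e_j]$ is permutation invariant, has a piecewise linear proximity operator, and is not a rescaled polymatroid.

Outside this class, the degree can be exponential even for sets close to the box. Write $\theta^\downarrow$ for the decreasing rearrangement of $\theta$.

**Theorem 4.2.** *Let $d\ge4$, $\alpha_1>\dots>\alpha_d>0$ and $b>\theta_1^\circ>\dots>\theta_d^\circ>a>0$, and set*

$$P=\{\theta\in[a,b]^d:\ \mathbf 1\cdot\theta\le\mathbf 1\cdot\theta^\circ,\quad \alpha\cdot\theta^\downarrow\le\alpha\cdot\theta^\circ\}.$$

*For all but at most $d$ values of $\lambda\ge0$, there is an open set on which $\varphi_\lambda$ has degree $D=(d-1)2^{d-2}$ over $\mathbb C(w)$, with Galois group $S_D$.*

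*Consequently the norm ($\lambda=0$) or the proximity operator ($\lambda>0$) cannot be computed using arithmetic, comparisons, radicals and roots of polynomials of degree less than $D$. The same holds with the single linear constraint $\alpha\cdot\theta\le\alpha\cdot\theta^\circ$ in place of the ordered one.*

**Proof.** Near $\theta^\circ$, either polytope is defined by two linear inequalities. Thus $\theta^\circ$ lies in the relative interior of a face $F$ of codimension two, exposed by $\mathbf 1+\alpha$.

Put $t^\circ=\theta^\circ+\lambda\mathbf 1$. The relations among $1,t_1,\dots,t_d$ on $A_F$ are spanned by $(-\mathbf 1\cdot t^\circ,\mathbf 1)$ and $(-\alpha\cdot t^\circ,\alpha)$. Hence the dual of $M_F$ is $U_{2,d+1}$ unless

$$\frac{\alpha\cdot t^\circ}{\mathbf 1\cdot t^\circ}\in\{\alpha_1,\dots,\alpha_d\}.$$

By Chebyshev's sum inequality, this ratio is strictly decreasing in $\lambda$, so there are at most $d$ exceptions. For every other $\lambda$, Lemma 3.4(2) and Proposition 2.1 give the group.

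Consider a tower whose steps are radical or have degree less than $D$. The composition factors of its Galois closure are cyclic or are subquotients of $S_{D-1}$. The alternating group $A_D$ is neither. ∎

## 5 Overlapping Groups and Spectral Regularization

### 5.1 The Group Lasso with Overlap

Let $\mathcal G$ be a family of $m$ groups covering $\{1,\dots,d\}$. The Group Lasso with Overlap (Jacob, Obozinski and Vert, 2009) is the $\Theta$-norm for $P=\operatorname{conv}\{1_g:g\in\mathcal G\}$. The *pattern* of a variable is the set of groups containing it. A pattern $B$ is *nontrivial* if $1<|B|<m$.

**Corollary 5.1.** *Suppose that every group contains a variable belonging to no other group.*

1. *The norm is solvable by radicals if and only if any two patterns are nested or disjoint. In that case square roots suffice.*
2. *For every $\lambda>0$, the proximity operator is solvable by square roots if and only if there is no nontrivial pattern. It is solvable by radicals if and only if there is at most one.*

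In particular, for the groups $\{1,2\},\{2,3,4\},\{4,5\}$, neither the norm nor the proximity operator has a formula in radicals.

**Proof.** The polytope $P$ is a simplex. Adjusting the weights of the private variables shows that each of its faces is exposed by a positive vector. Let $x_g$ be the coordinate $t_i$ of a private variable of $g$. On $A_P$,

$$\sum_gx_g=T:=1+m\lambda,\qquad t_B=\sum_{g\in B}x_g-(|B|-1)\lambda,$$

where $t_B$ is the coordinate of any variable with pattern $B$. To *keep* some groups means to contract the $x_g$ of all the others.

We use one observation. In an affine plane, two pairs of parallel lines in different directions and a fifth line in a third direction give, together with $0$, a 3-connected matroid on six elements. Indeed, a separation would have two parts of rank at most two. The part containing $0$ could include lines of only one direction, and then the other part would have rank three.

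*Patterns $B,B'$ that are neither nested nor disjoint.* Keep one group from each of $B\setminus B'$, $B'\setminus B$ and $B\cap B'$, with coordinates $x_1,x_2,x_3$. Then

$$t_B=T-(|B|-1)\lambda-x_2,\qquad t_{B'}=T-(|B'|-1)\lambda-x_1.$$

Both constant terms are positive. The observation gives $\tau\ge6$ for every $\lambda\ge0$.

*Nontrivial patterns $B\subsetneq B'$, with $\lambda>0$.* Keep one group from each of $B$, $B'\setminus B$ and $\mathcal G\setminus B'$. Now $t_B=x_1-(|B|-1)\lambda$ and $t_{B'}=T-(|B'|-1)\lambda-x_3$. The observation applies again.

*Disjoint nontrivial patterns, with $\lambda>0$.* Keep one group from each. On the resulting line, the functions $x_1,t_B,t_{B'},x_2$ vanish where $x_1$ equals

$$0<(|B|-1)\lambda<T-(|B'|-1)\lambda<T.$$

This is a $U_{2,5}$ minor. In the same way, a single nontrivial pattern gives a $U_{2,4}$ minor.

It remains to prove the positive statements. On any face the matroid has the description above, with the patterns restricted to the groups of that face. With no nontrivial pattern, it is a circuit up to parallel elements, so $\tau\le3$. With one such pattern $B$, remove parallel duplicates. The $x_g$ with $g\in B$ are then in series, as are those with $g\notin B$. Contracting all but one of each class leaves four elements, so $\tau\le4$.

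Finally, suppose that the patterns are nested or disjoint. Together with $\mathcal G$ they form a tree whose leaves are the single groups. Define

$$\nu(B)^2=\sum_{i\text{ of pattern }B}w_i^2+\Big(\sum_{B'\text{ child of }B}\nu(B')\Big)^2.$$

The infimum of $\sum_jc_j/s_j$ over the unit simplex is $(\sum_j\sqrt{c_j})^2$. Applying this from the leaves upward gives $\|w\|_\Theta=\nu(\mathcal G)$. ∎

### 5.2 Spectral Norms

A permutation invariant $P$ defines a matrix norm through the singular values. On diagonal matrices its proximity operator is the vector one. Our lower bounds therefore persist even if a singular value decomposition is supplied for free. This applies to the ordered version of Theorem 4.2, and to the following example built from $k$-support norms alone.

**Corollary 5.2.** *On $\mathbb R^6$, take the infimal convolution of $\|\cdot\|_{(2)}$ and $\sqrt{3/2}\,\|\cdot\|_{(5)}$. For no $\lambda>0$ is the proximity operator of its square solvable by radicals.*

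**Proof.** Let $\Delta_k=\{\theta\in[0,1]^6:\sum_i\theta_i\le k\}$. The dual norm is the maximum of the two dual norms, so $P=\operatorname{conv}(\Delta_2\cup\frac23\Delta_5)$. The vector $(9,3,3,2,1,1)$ exposes the tetrahedron with vertices

$$e_1+e_2,\qquad e_1+e_3,\qquad \tfrac23(\mathbf 1-e_5),\qquad \tfrac23(\mathbf 1-e_6).$$

Let $\mu$ be the total weight of the first two vertices, and contract the elements $3$ and $6$. On the resulting line,

$$t_1=\tfrac{2+\mu}3+\lambda,\quad t_2=\tfrac{4-\mu}3+2\lambda,\quad t_4=\tfrac{2-2\mu}3+\lambda,\quad t_5=\tfrac{2-2\mu}3+2\lambda.$$

Their zeros $-2-3\lambda$, $4+6\lambda$, $1+\frac32\lambda$ and $1+3\lambda$ are distinct. This is a $U_{2,5}$ minor, so Theorem 3.1 applies. ∎

## 6 Conclusion

For polyhedral $\Theta$, we have determined how far the explicit formulas for the $k$-support and box norms extend. Piecewise linear formulas are governed by the edges of $\Theta$, and formulas in radicals by four excluded minors. These results concern exact computation and place no restriction on numerical approximation.

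Two questions remain. We have not classified curved sets $\Theta$. We also expect $G(A)$ to be the full symmetric group whenever $M(A)$ is 3-connected with at least four elements, but have proved this only in rank two and corank two.

## A Appendix

**Proof of Lemma 3.3.** Let $k$ be an algebraic closure of $k_0=\mathbb C(c_j:j\ne i)$. Let $\Omega$ be the field of Puiseux series in $c_i$ over $k$. It is algebraically closed, so it contains all critical points for $A$. We show that each critical point $y^\circ$ for $A'$ is the constant term of one of them.

*Deletion.* Since $i$ is not a coloop, the projection $A\to A'$ is an isomorphism. Thus $t_i$ is a nonzero affine function on $A'$, and it does not vanish at $y^\circ$. As $y^\circ$ is nondegenerate, Hensel's lemma lifts it to a critical point over $k[[c_i]]$.

*Contraction.* Use affine coordinates $(t_i,y)$ on $A$, and write $f_c=c_i/t_i+g(t_i,y)$. Put $c_i=\varepsilon^2$ and $t_i=\varepsilon s$. The critical equations become

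$$s^2\,\partial_{t_i}g(\varepsilon s,y)=1,\qquad \nabla_yg(\varepsilon s,y)=0.$$

We claim that $\partial_{t_i}g(0,y^\circ)\ne0$. This number is $-\sum_{j\ne i}z_j\xi_j$, where $\xi\in L$ has $\xi_i=1$ and $z$ is generic in the orthogonal complement of the direction space of $A'$. It vanishes only if $\xi-e_i\in L$. That would make $i$ a coloop.

At $\varepsilon=0$ we therefore have two solutions $(\pm s^\circ,y^\circ)$, each with a nonsingular block triangular Jacobian. Hensel's lemma gives two lifts over $k[[\varepsilon]]$, exchanged by $\varepsilon\mapsto-\varepsilon$.

The group $\operatorname{Aut}(k/k_0)$ acts coefficientwise on $\Omega$ and fixes $\mathbb C(c)$. It therefore maps to $G(A)$, and it maps onto $G(A')$. An automorphism fixing all critical points for $A$ fixes their constant terms. Hence $G(A')$ is a quotient of the image in $G(A)$.

Finally, the automorphism $c_i^{1/n}\mapsto e^{2\pi\sqrt{-1}/n}c_i^{1/n}$ fixes the deletion lifts and exchanges the two lifts of each contraction point. ∎

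We need the following elementary fact.

**Lemma A.1.** *Suppose that $M(A)$ and $M(A)\setminus0$ are connected. If $t\in A$ is generic, and $t'\in A$ is such that $t'^2$ is proportional to $t^2$, then $t'=t$.*

**Proof.** We have $t'=\kappa\epsilon t$ for a scalar $\kappa$ and a sign vector $\epsilon$. Let $W$ be the linear span of $A$. Since $0$ is not a coloop, $A$ is an affine hyperplane of $W$ missing the origin, so $\kappa\neq0$.

If $\epsilon$ is not constant, then $W\cap\epsilon W$ is a proper subspace of $W$. Otherwise $W$ would split along the two sign classes, disconnecting $M(A)\setminus0$. A generic $t$ avoids these finitely many subspaces. So $t'$ is proportional to $t$, and hence equal to it. ∎

**Proof of Lemma 3.4.** We use the uniform position theorem: the monodromy group of a general hyperplane section of an irreducible complex projective curve is the full symmetric group (Arbarello et al., 1985, Chapter III, §1). The degrees below come from Lemma 3.1, with

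$$\beta(U_{2,d+1})=\beta(U_{d-1,d+1})=d-1,\qquad \beta(M(K_4))=2,\qquad \beta(\mathcal W^3)=3.$$

*Part 1.* Let $a$ be the direction of the line $A$. All its coordinates are nonzero. The critical equation is $c\cdot(a/t^2)=0$. By Lemma A.1, the map $t\mapsto[a/t^2]$ is birational onto its image. The critical points are therefore a general hyperplane section of an irreducible curve.

*Part 2.* Write $A=\{t:\zeta\cdot t=0,\ \eta\cdot t=1\}$. All $\zeta_i$ are nonzero, and $z_1,\dots,z_d$ are pairwise nonproportional linear forms on the plane $L^\perp$. Consider

$$\Gamma=\{[s]\in\mathbb P^{d-1}:s^2\in L^\perp,\ \text{all }s_i\ne0\}.$$

The functions $z_i/z_1$, $2\le i\le d$, have distinct simple zeros on $\mathbb P(L^\perp)$. They are therefore independent modulo squares, and $\Gamma$ is irreducible by Kummer theory.

With $c=w^2$, the substitution $s=w/t$ turns the critical equations into

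$$s^2\in L^\perp,\qquad w\cdot(\zeta/s)=0,\qquad w\cdot(\eta/s)=1.$$

For each $[s]$, the simultaneous vanishing of the two linear forms in $w$ has codimension two. So it occurs nowhere on $\Gamma$ for generic $w$, and the last equation only fixes the scale of $s$. The critical points thus correspond to a general hyperplane section of the curve $\{[\zeta/s]:[s]\in\Gamma\}$. The group is $S_D$ over $\mathbb C(w)$, and hence also over $\mathbb C(c)$.

*Part 3.* Here $A$ is a plane, $d=5$, and $D(A)$ is $8$ or $12$. We first prove that $G(A)$ is doubly transitive.

Let $a_i\in\mathbb C^2$ be the linear part of $t_i$. In both matroids every element lies on a three-point line, and there is no four-point line. So the five lines $t_i=0$ form either two parallel pairs and a line in a third direction, or one parallel pair and three lines in three further directions.

Let $X$ be the complement of these lines. For $t,t'\in X$, let $B(t,t')$ be the $4\times5$ matrix with columns $(a_i/t_i^2,\ a_i/t_i'^2)$. Both points are critical exactly when $B(t,t')c=0$. Put $\rho_i=(t'_i/t_i)^2$.

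**Claim.** For generic $t$, only finitely many $t'$ satisfy $\operatorname{rank}B(t,t')\le3$.

A dependence among the rows gives nonzero $v,v'\in\mathbb C^2$ with

$$v'\cdot a_i=\rho_i\,(v\cdot a_i)\qquad\text{for all }i.$$

Suppose first that $v'$ is proportional to $v$. Then $\rho_i$ is constant outside at most one parallel class. The remaining functions $t_i$ have rank three, by 3-connectivity. Their values at $t'$ are determined up to signs and a common factor, which leaves finitely many $t'$.

Suppose now that $v,v'$ are independent. Then $\rho_i$ is an injective Möbius function of the direction of $a_i$. In particular, parallel lines have equal $\rho_i$. Choose coordinates $(x,y)$ in which the lines $1,2$ have the form $x=\text{const}$. The equation $\rho_1=\rho_2$ leaves at most two values of $x'$, depending only on $x$. A second parallel pair would likewise leave finitely many $t'$.

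Otherwise rescale the remaining functions, which does not change $\rho$, so that $t_j=y+m_jx+b_j$ for $j=3,4,5$, with distinct $m_j$. Then $1/(\rho_j-\rho_1)$ is an affine function of $m_j$. Set

$$(\mu_3,\mu_4,\mu_5)=(m_4-m_5,\ m_5-m_3,\ m_3-m_4),\qquad \kappa=t'_1/t_1\neq0.$$

We obtain

$$\sum_{j=3}^5\frac{\mu_jt_j^2}{(y'+m_jx'+b_j)^2-\kappa^2t_j^2}=0. \tag{3}$$

If (3) has infinitely many solutions $y'$, its poles must cancel. The $j$-th term has two simple poles, at

$$y'=-m_jx'-b_j\pm\kappa t_j.$$

Since $x'$ and $\kappa$ do not depend on $y$, poles of opposite signs are distinct for generic $y$. Each pole must therefore coincide with another of the same sign. So all three plus poles coincide, and so do all three minus poles. Subtracting gives $t_3=t_4=t_5$, which fails for generic $t$. This proves the claim.

Work over a dense open set of weights on which the critical points form an unramified covering. Let $J$ consist of the triples $(t,t',c)$ with $t\ne t'$ both critical. Double transitivity is equivalent to irreducibility of $J$.

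Let $Z$ be a component of $J$. It has dimension five and projects dominantly to the first factor $X$. Let $Z_0$ be the closure of its image in $X\times X$, and let $\ell$ be the generic rank of $B$ on $Z_0$. Over a dense open part of $Z_0$, the kernels of $B$ form a vector bundle of rank $5-\ell$, and $Z$ is open in this bundle. Hence

$$\dim Z_0=\ell.$$

Clearly $\ell\ge2$. If $\ell\le3$, the claim gives $\dim Z_0\le2$, so $\ell=2$. In that case the last two rows of $B$ are combinations of the first two. Thus each $a_i$ is an eigenvector, with eigenvalue $1/\rho_i$, of one $2\times2$ matrix. There are at least three directions, so this matrix is scalar. Lemma A.1 now gives $t'=t$, a contradiction.

Therefore $\ell=4$ and $Z_0=X\times X$, which determines $Z$ uniquely. So $G(A)$ is doubly transitive.

A solvable primitive group is affine and has prime power degree (Dixon and Mortimer, 1996). This excludes degree $12$. In degree $8$, a point stabilizer would be a solvable subgroup of $GL_3(\mathbb F_2)$ of order divisible by seven, so it would have order $7$ or $21$. But every single deletion and contraction of $M(K_4)$ is connected. Lemma 3.3 therefore gives an element of even order in a point stabilizer, a contradiction. ∎

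**Proof of Lemma 3.5.** We use induction on the number of elements.

If $M$ is not 3-connected, write it as a 2-sum of $M_1$ and $M_2$ along $p$, with $0\in M_1$. One of the two parts has the same value of $\tau$ as $M$. Each part is isomorphic to a proper connected minor of $M$ containing $0$. For $M_1$ this is immediate. For $M_2$, take a circuit of $M_1$ through $0$ and $p$, contract its other elements, and delete the elements of $M_1$ outside it. Then $0$ takes the place of $p$. The induction hypothesis applies.

If $M$ is 3-connected with four or five elements, it is $U_{2,4}$, $U_{2,5}$ or $U_{3,5}$. Suppose that it has at least six elements. By Tutte's wheels and whirls theorem, as strengthened by Oxley and Wu (2000), either $M$ is a wheel or a whirl, or it has at least two elements whose deletion or contraction is 3-connected. In the second case, remove such an element other than $0$ and use induction.

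A wheel or whirl of rank at least four reduces to one of the next lower rank by contracting a rim element and deleting an adjacent spoke. Both can be chosen different from $0$. In rank three we reach $M(K_4)$ or $\mathcal W^3$. ∎
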